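# Gradient-Optimal Online Optimization of Difference-of-Convex Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider online losses of the form $(f-g)\circ\theta$, with $f,g$ convex and $\theta:\mathbb R^n\to\mathbb R^m$ smooth, under a constraint of the same form. For horizon $T$ and window length $w\le T$, Ji, Pang and Xu (2026) obtain local-regret $O(T/w^2)$ from $O(Tw)$ convex subproblems. Building these subproblems takes order $mTw^2$ gradient evaluations. We obtain the same two guarantees, with the asymptotically sharp regret constant, from $\tilde O(mTw^{3/2})$ gradient evaluations in expectation. No assumption is added. The algorithm pays with additional directional derivatives, whose number does not depend on $n$. We prove that every randomized algorithm needs $\Omega(mTw^{3/2})$ gradients, even when such evaluations are free. We also prove that $\Omega(Tw^2)$ oracle calls are needed in total. Thus non-smoothness rules out the usual benefit of variance reduction for the total number of calls, but not for the number of gradients.

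**Keywords:** online optimization, non-convex non-smooth optimization, oracle complexity

## 1. Introduction

This paper asks how much first-order information an online learner needs when its losses are compositions of difference-of-convex functions with smooth mappings (CDCS):
$$\ell_t(x)=f_t(\theta_t(x))-g_t(\theta_t(x)).$$
Robust regression and ramp-loss classification with a nonlinear predictor are typical examples. In such problems the outer functions $f_t,g_t$ are explicit, while $\theta_t$ is a model with many parameters and few outputs.

Since global minimization is intractable, performance is measured by the local-regret of Hazan et al. (2017). It sums the squared stationarity residuals of the average of the last $w$ losses. Ji, Pang and Xu (2026) extended this criterion to CDCS losses and constraints. Their main theorem gives local-regret $O(T/w^2)$ with $O(Tw+w^2)$ convex subproblems. Each subproblem requires the Jacobians of all $w$ inner mappings, which amounts to $mw$ gradients.

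For smooth losses, this cost can be lowered by estimating the average gradient from samples. That approach does not carry over. Each Jacobian now sits inside its own non-smooth outer function, and the subgradients that weight the Jacobians can change abruptly between iterations. We therefore approximate all the Jacobians at once, in a norm that is insensitive to those weights.

### 1.1 Contributions

1. We reduce the number of gradient evaluations from $O(mTw^2)$ to $\tilde O(mTw^{3/2})$ (Theorem 1). The regret and subproblem bounds hold for every outcome of the randomization. The regret constant improves from $(\delta+2L)^2$ to $(\delta+L)^2$, where $L$ is the Lipschitz bound on the losses and $\delta$ is a tolerance. The restriction on the proximal parameter is removed.
2. We show that this gradient count is optimal up to a factor $\sqrt{\log(mw)}$, for every $m$ (Theorem 2(i)). The constant $L^2$ is asymptotically optimal as well (Proposition 2).
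3. We show that $\Omega(Tw^2)$ calls in total, made in $\Omega(Tw)$ sequential batches, are necessary already for $m=2$ (Theorem 2(ii)–(iii)). In these two measures the algorithm of Ji et al. cannot be improved.

The table compares the bounds for fixed problem constants and $T\ge2w$. A *probe* returns a value and one directional derivative of an inner mapping. The last column is the price of the improvement.

| | Local-regret | Subproblems | Gradients | Probes |
|---|---|---|---|---|
| Ji et al. (2026) | $(\delta+2L)^2T/w^2$ | $O(Tw)$ | $O(mTw^2)$ | $O(Tw^2)$ |
| Theorem 1 | $(\delta+L)^2T/w^2$ | $O(Tw)$ | $\tilde O(mTw^{3/2})$ | $\tilde O(mTw^{5/2})$ |

### 1.2 Organization

Section 2 states the model and the algorithm. Section 3.1 analyzes the Jacobian approximation, and Section 3.2 proves the main theorem. Sections 3.3 and 3.4 discuss offline consequences and the cost of probes. Section 3.5 states the lower bounds, which are proved in the appendix.

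### 1.3 Related work

**Online learning.** For smooth losses, Hazan et al. (2017) attain local-regret $O(T/w^2)$ with $O(Tw^2)$ individual gradients, and they prove that this regret order is optimal. They note that variance reduction lowers the cost to $O(Tw^{5/3})$ in the unconstrained case. Hallak et al. (2021) add a fixed convex regularizer. Their preprint states a step count independent of $T$, which Theorem 2(i) rules out for arbitrary loss sequences. Guan et al. (2023) and Hallak (2026) study limited feedback and variation budgets.

Our losses are more general than those in the smooth and regularized models. We take the model, the residual and the convex inner approximation of the constraint from Ji et al. (2026), and we adapt their stability and descent arguments.

**Offline non-convex non-smooth optimization.** For an average of $w$ smooth functions, recursive estimators need $O(\sqrt w)$ gradients per step (Nguyen et al. 2017, Fang et al. 2018). Peng et al. (2026) prove this optimal when each call returns a value and a gradient. Proximal linear methods are analyzed by Drusvyatskiy and Paquette (2019). Their variance-reduced versions (Tran-Dinh et al. 2020, Zhang and Xiao 2022) count values and Jacobians separately, as we do, but place the average inside a single convex outer function. Cartis et al. (2022) and Bellavia et al. (2023) sketch or sample Jacobians for least squares.

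Here every summand has its own outer function, which need not be smooth or convex. Our estimator combines two known ideas: low-rank approximation by uniform sampling (see Bach 2013) and nested reference points (Zhou et al. 2018). Our lower bounds use the hidden chains of Carmon et al. (2020) and a progress indicator modeled on Arjevani et al. (2023). As in Peng et al. (2026), a link opens when the query aligns with a direction spread over the summands. The new features are that this direction stays hidden under free probes, and that a non-smooth outer function permits a chain longer by a factor $\sqrt w$.

## 2. Setting

### 2.1 Preliminaries

We use the Euclidean norm for vectors and the operator norm for matrices. The Jacobian of $\theta$ is $J\theta$, and $[m]=\{1,\dots,m\}$. The symbol $\lesssim$ hides absolute constants.

If $\varphi$ is $\mu$-strongly convex with minimizer $d_1$ on a closed convex set, then $\varphi(d)\ge\varphi(d_1)+\frac\mu2\|d-d_1\|^2$ on that set. For two such functions on the same set, with minimizers $d_1,d_2$, adding the two inequalities gives
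$$\mu\|d_1-d_2\|^2\le(\varphi_1-\varphi_2)(d_2)-(\varphi_1-\varphi_2)(d_1).\tag{1}$$

We also use the matrix Chernoff inequality (Tropp 2012). If $X_1,\dots,X_b$ are independent random $p\times p$ matrices with $0\preceq X_l\preceq RI$ and $\mathbb EX_l=I$, then
$$\mathbb P\Big(\lambda_{\min}\Big(\tfrac1b\sum_lX_l\Big)\le\tfrac12\Big)\le p\,e^{-b/(8R)}.\tag{2}$$

### 2.2 The cost functions and the feasible region

In round $t$ the learner chooses $x_t$ in the known nonempty set
$$\mathcal X=\{x\in\mathbb R^n: c(x):=\phi(\zeta(x))-\psi(\zeta(x))\le0\},$$
and then gains access to $\ell_t$. Losses with index $t\le0$ are zero.

**Assumption 1.**
- The functions $f_t,g_t:\mathbb R^m\to\mathbb R$ are convex and Lipschitz, with constants $L_f,L_g$.
- On $\operatorname{conv}\mathcal X$, the Jacobian $J\theta_t$ is $\beta_\theta$-Lipschitz and $\|J\theta_t\|\le L_\theta$.
- On $\mathcal X$, we have $|\ell_t|\le M$.
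- The functions $\phi,\psi$ are convex and Lipschitz, with constants $L_\phi,L_\psi$, and $J\zeta$ is $\beta_\zeta$-Lipschitz.

Put $L=(L_f+L_g)L_\theta$ and $\rho=(L_f+L_g)\beta_\theta$. Ji et al. also assume that $g_t$ and $\psi$ are differentiable. Our bounds do not need this: $\nabla g_t$ and $\nabla\psi$ may be any fixed selections of subgradients.

**Oracle calls.** For an observed loss $\ell_s$ and a point $x\in\operatorname{conv}\mathcal X$, there are two kinds of call.

- A *gradient call* returns one chosen row of $J\theta_s(x)$, which is $n$ numbers.
- A *probe* returns $\theta_s(x)$ and $J\theta_s(x)v$ for one chosen $v$, which is $2m$ numbers.

Section 3.4 explains when two plain function values can replace a probe. As in Ji et al., the outer functions can be evaluated and convex subproblems are solved exactly.

### 2.3 Local-regret

For a matrix $A\in\mathbb R^{m\times n}$, define the convex model
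$$\ell_s(d;x,A)=f_s(\theta_s(x)+Ad)-g_s(\theta_s(x))-\langle\nabla g_s(\theta_s(x)),Ad\rangle.$$
For $x,x+d\in\mathcal X$, the linearization error of $\theta_s$ is at most $\beta_\theta\|d\|^2/2$. The Lipschitz bounds and the subgradient inequality for $g_s$ therefore give
$$\ell_s(x+d)\le\ell_s(d;x,J\theta_s(x))+\tfrac\rho2\|d\|^2.\tag{3}$$

Define $c(d;x,A)$ in the same way, and for $x\in\mathcal X$ let
$$\mathcal D(x)=\{d: c(d;x,J\zeta(x))+\tfrac12(L_\phi+L_\psi)\beta_\zeta\|d\|^2\le0\}.$$
This set is closed, convex and contains $0$. The analogue of (3) for $c$ holds on all of $\mathbb R^n$, so $x+\mathcal D(x)\subseteq\mathcal X$. The set $x+\mathcal D(x)$ is the cushioned linearization set of Ji et al. Their residual and local-regret are
$$G_t^\mu(x)=\mu\operatorname*{argmin}_{d\in\mathcal D(x)}\Big\{\frac1w\sum_{s=t-w+1}^t\ell_s(d;x,J\theta_s(x))+\frac\mu2\|d\|^2\Big\},\qquad \mathsf{Regret}_T=\sum_{t=1}^T\|G_t^\mu(x_t)\|^2.$$
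Under differentiability and a Slater condition, they prove that zeros of $G_t^\mu$ are stationary points of the window average.

### 2.4 The algorithm

Let $w\ge2$. After round $t$ we optimize only the losses that remain in the next window:
$$W_t=\{t-w+2,\dots,t\},\qquad\Psi_t=\frac1w\sum_{s\in W_t}\ell_s.$$
Write $J(x)=(J\theta_s(x))_{s\in W_t}$. For any family of matrices $A=(A_s)_{s\in W_t}$, set
$$\mathcal M_t(d;x,A)=\frac1w\sum_{s\in W_t}\ell_s(d;x,A_s),\qquad d_t(x,A)=\operatorname*{argmin}_{d\in\mathcal D(x)}\Big\{\mathcal M_t(d;x,A)+\frac\mu2\|d\|^2\Big\}.$$
Computing $d_t(x,A)$ is one convex subproblem, of the same form as in Ji et al.

The inputs are $x_1\in\mathcal X$, parameters $\mu,\delta>0$, and an epoch length $q\in[w]$. Define
$$\varepsilon=\frac\delta w,\quad\bar\mu=\max\{\mu,\rho\},\quad r=\frac{\varepsilon}{4\bar\mu},\quad\Lambda=\log(2mw^2),\quad b_h=\big\lceil2^{12}m\,h^{3/2}q^{1/2}\Lambda\big\rceil.$$

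**Algorithm 1.** In round $t$, predict $x_t$, observe $\ell_t$, and set $z=x_t$. Repeat the following *epoch* until the round ends.

1. Set $z_0=z$ and compute $A^0=J(z_0)$ by gradient calls.
2. For $k=0,\dots,q-1$:
   - **(a) Update.** If $k\ge1$, let $h$ be the largest power of two dividing $k$, and denote $E=J(z_k)-J(z_{k-h})$. Draw $b_h$ independent uniform pairs $(s,j)\in W_t\times[m]$, and obtain row $j$ of $E_s$ for each. Let $\Pi$ be the orthogonal projector onto the span of these rows. Obtain every $E_s\Pi$ by probing $\theta_s$ at $z_k$ and $z_{k-h}$ along an orthonormal basis of this span. Set $A_s^k=A_s^{k-h}+E_s\Pi$.
   - **(b) Solve.** Compute $d=d_t(z_k,A^k)$.
   - **(c) Test.** If $k=0$ and $\mu\|d\|\le\varepsilon$, set $x_{t+1}=z_0$ and end the round. If $k\ge1$ and $\mu\|d\|\le\varepsilon/2$, end the epoch.
   - **(d) Move.** Let $z'=z_k+rd/\|d\|$. If $\Psi_t(z')\le\Psi_t(z_k)-r\varepsilon/4$, *accept* the step by setting $z=z_{k+1}=z'$. Otherwise end the epoch.

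The sampled rows identify the directions in which the Jacobians have changed. The probes then measure the change of every Jacobian along those directions.

Step (d) is reached only if $\|d\|>\varepsilon/(2\mu)\ge r$. Hence $z'\in z_k+\mathcal D(z_k)$, and all iterates are feasible whatever the quality of $A^k$.

## 3. Analysis

### 3.1 Uniform approximation of the Jacobians

For a family $E=(E_s)_{s\in W_t}$, define the norm
$$\|E\|_w=\max_{\|d\|\le1}\Big(\frac1w\sum_{s\in W_t}\|E_sd\|^2\Big)^{1/2}.$$
Call $A$ *accurate at* $x$ if $\|A-J(x)\|_w\le\beta_\theta r/2$. In that case the Lipschitz bounds and the Cauchy–Schwarz inequality give, for every $d$,
$$|\mathcal M_t(d;x,A)-\mathcal M_t(d;x,J(x))|\le\frac{\rho r}2\|d\|\le\frac\varepsilon8\|d\|.\tag{4}$$

The first lemma is a standard consequence of (2).

**Lemma 1.** *Suppose $\|E_s\|\le\sigma$ for all $s$, and let $0<\gamma\le1$. Let $\Pi$ project onto the span of $b$ independent uniformly sampled rows. Then $\|E(I-\Pi)\|_w\le\gamma\sigma$ with probability at least $1-mw\,e^{-b\gamma^2/(16m)}$.*

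*Proof.* We may assume $E\ne0$ and work in the span of all its rows, whose dimension is at most $mw$. Let $a_1,\dots,a_b$ be the sampled rows. Put $\Sigma=\mathbb Ea_1a_1^\top$ and $\eta=\gamma^2\sigma^2/m$. The matrices
$$X_l=(\Sigma+\eta I)^{-1/2}(a_la_l^\top+\eta I)(\Sigma+\eta I)^{-1/2}$$
have mean $I$ and norm at most $1+\sigma^2/\eta\le2m/\gamma^2$. By (2), with the stated probability,
$$\Sigma\preceq\frac2b\sum_la_la_l^\top+\eta I.$$
For $d$ orthogonal to all $a_l$, it follows that $\frac1w\sum_s\|E_sd\|^2\le m\,d^\top\Sigma d\le\gamma^2\sigma^2\|d\|^2$. ∎

**Proposition 1.** *Conditionally on the history at the start of an epoch, with probability at least $1/2$ every family $A^k$ computed in that epoch is accurate at $z_k$.*

*Proof.* At update $k$, the family $E$ is determined before its rows are drawn. Every step has length $r$, so $\|E_s\|\le\beta_\theta hr$. Apply Lemma 1 with $\gamma=h^{-3/4}q^{-1/4}/16$. By the choice of $b_h$, the inequality
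$$\|E(I-\Pi)\|_w\le\frac{\beta_\theta r}{16}\Big(\frac hq\Big)^{1/4}\tag{5}$$
fails with conditional probability at most $mw\,e^{-\Lambda}=1/(2w)$. There are fewer than $w$ updates, so (5) holds at all of them with probability at least $1/2$.

The update rule gives
$$J(z_k)-A^k=\big(J(z_{k-h})-A^{k-h}\big)+E(I-\Pi).$$
Unrolling this identity removes the binary digits of $k$ one at a time. Each power of two therefore occurs at most once, and
$$\|J(z_k)-A^k\|_w\le\frac{\beta_\theta r}{16}\cdot\frac1{1-2^{-1/4}}\le\frac7{16}\beta_\theta r.\tag{6}$$
∎

Later iterates depend on the sampled rows. This causes no difficulty, because (4) holds for all $d$ simultaneously.

**Lemma 2.** *Let $A$ be accurate at $x\in\mathcal X$, and let $d=d_t(x,A)$.*

1. *If $\mu\|d\|>\varepsilon/2$, then $\Psi_t(x+rd/\|d\|)\le\Psi_t(x)-r\varepsilon/4$.*
2. *If $\mu\|d\|\le\varepsilon/2$, then $\mu\|d_t(x,J(x))\|\le\varepsilon$.*

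*Proof.* We have $\mathcal M_t(0;x,A)=\Psi_t(x)$, so strong convexity gives $\mathcal M_t(d;x,A)\le\Psi_t(x)-\mu\|d\|^2$. In the first case $r\le\|d\|$, and convexity yields
$$\mathcal M_t(rd/\|d\|;x,A)\le\Psi_t(x)-r\varepsilon/2.$$
By (3) and (4), the true value exceeds the left side by at most $r\varepsilon/8+\rho r^2/2\le r\varepsilon/4$.

In the second case, put $a=\mu\|d_t(x,J(x))\|$ and $a'=\mu\|d\|$. By (1) and (4), $(a-a')^2\le\varepsilon(a+a')/8$. If $a>\varepsilon$, then $a'<a/2$. The left side would then exceed $a^2/4$, while the right side would be below $3a^2/16$. ∎

### 3.2 Local-regret guarantee

**Theorem 1.** *Suppose Assumption 1 holds. Let $\mu,\delta>0$ and $q\in[w]$, and put $N=32M\bar\mu\,Tw/\delta^2$. Algorithm 1 has the following properties.*

*(i) In every run, $\|G_t^\mu(x_t)\|\le(\delta+L)/w$ for all $t$. Hence*
$$\mathsf{Regret}_T\le(\delta+L)^2\,T/w^2.$$

*(ii) In every run, it solves at most $T+2N$ convex subproblems, including those used for stopping tests.*

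*(iii) The expected number of gradient calls is $\lesssim mwT+mN\big(w/q+(q-1)\Lambda\big)$. In every run, the number of probes is $\lesssim wT+wN\big(1+m(q-1)\Lambda\big)$.*

*In particular, for $q=\lceil\sqrt{w/\Lambda}\,\rceil$ the expected number of gradient calls is*
$$\lesssim mTw+\frac{M\bar\mu}{\delta^2}\,m\,T\,w^{3/2}\sqrt{\log(2mw^2)}.$$

*Proof of Part (i).* Call an epoch *final* if it ends the round. The family $A^0$ is exact, so by Lemma 2 every non-final epoch accepts its first step. Since $\Psi_t$ is bounded on $\mathcal X$, each round terminates.

The stopping test uses exact Jacobians. Thus the exact subproblem for $\Psi_{t-1}$ at $x_t$ has a minimizer of norm at most $\varepsilon/\mu$. This also holds for $t=1$, since $\Psi_0=0$. The subproblem defining $G_t^\mu(x_t)$ adds only the term $\frac1w\ell_t(\cdot\,;x_t,J\theta_t(x_t))$, which is $(L/w)$-Lipschitz. By (1), the minimizer moves by at most $L/(w\mu)$. ∎

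*Proof of Part (ii).* Each loss belongs to $W_t$ for consecutive values of $t$, so its contributions telescope:
$$\sum_{t=1}^T\big[\Psi_t(x_t)-\Psi_t(x_{t+1})\big]=\frac1w\sum_{s=1}^T\big[\ell_s(x_s)-\ell_s(x_{\min\{s+w-1,\,T+1\}})\big]\le\frac{2MT}w.$$
Every accepted step contributes at least $r\varepsilon/4=\delta^2/(16\bar\mu w^2)$ to the left side. Hence at most $N$ steps are accepted.

A non-final epoch with $j\ge1$ accepted steps solves at most $j+1\le2j$ subproblems. Each of the $T$ final epochs solves one. ∎

*Proof of Part (iii).* No updates occur if $q=1$. Otherwise, consider an epoch with $j$ accepted steps. Its updates have indices $k\le j$, and at most $j/h$ of them use a given power of two $h$. The number of rows it samples is therefore at most
$$j\sum_{h=1,2,4,\dots;\ h<q}\frac{b_h}h\lesssim j\,m(q-1)\Lambda.$$
Over the whole run, $\lesssim Nm(q-1)\Lambda$ rows are sampled. Each costs two gradient calls and at most $2w$ probes. Evaluating the inner mappings at iterates and trial points costs $O(w)$ further probes per subproblem. This proves the probe bound.

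It remains to count the epoch starts, each of which costs at most $mw$ gradient calls. Call a non-final epoch *good* if all its families are accurate. By Lemma 2, a good epoch either accepts $q$ steps or is followed immediately by a final epoch. So there are at most $N/q+T$ good epochs.

Whether an epoch is final is decided before it samples anything. By Proposition 1, each non-final epoch is therefore good with conditional probability at least $1/2$. Summing over epochs, the expected number of non-final epochs is at most $2(N/q+T)$. Adding the $T$ final epochs gives the gradient bound.

For $q=\lceil\sqrt{w/\Lambda}\,\rceil$, we have $w/q+(q-1)\Lambda\le2\sqrt{w\Lambda}$. ∎

**Remark 1 (Comparison).** The theorem of Ji et al. requires $\mu>\rho$. It bounds the inner iterations, excluding $T$ stopping tests, by a multiple of $\frac{M\mu^2}{\mu-\rho}\cdot\frac{Tw+w^2}{\delta^2}$. Parts (i) and (ii) imply both of their bounds for every $q$. The choice $q=1$ is deterministic and keeps their order of oracle cost.

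### 3.3 Implications for offline non-convex non-smooth optimization

The analysis of one round uses only $|W_t|\le w$. It therefore applies to a fixed average $\Psi$ of $w$ CDCS functions. Let $\Delta_0=\Psi(x_1)-\inf_{\mathcal X}\Psi$. One round accepts at most $16\bar\mu\Delta_0/\varepsilon^2$ steps and returns a feasible point with residual at most $\varepsilon$. Its expected number of gradient calls is
$$\lesssim mw+m\sqrt{w\Lambda}\;\bar\mu\Delta_0/\varepsilon^2.$$
For $m=1$, this is the gradient complexity of smooth finite sums, up to $\sqrt\Lambda$.

### 3.4 Computational concerns

**Probes from function values.** Suppose $J\theta_s$ is $\beta_\theta$-Lipschitz on an open set containing $\operatorname{conv}\mathcal X$, and $\theta_s$ can be evaluated there. A difference quotient with a small increment $\tau$ along a unit vector has error at most $\beta_\theta\tau/2$. The resulting error in $E_s\Pi$ is at most $\beta_\theta\tau\sqrt{b_h}$. Taking $\tau\le r/(16q\sqrt{b_h})$ adds at most $\beta_\theta r/16$ to (6), so accuracy is preserved. Theorem 1 then holds with every probe replaced by two function values.

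**Total oracle output.** Suppose we charge for every real number returned, whether by a gradient call or by a probe. For fixed problem constants, the algorithm of Ji et al. reads order $mnTw^2$ numbers. Let $\bar w=\min\{w,n/m\}$, assume $\bar w\ge\Lambda$, and take $q=\lceil\sqrt{\bar w/\Lambda}\,\rceil$. By Theorem 1(iii), Algorithm 1 reads
$$O\big(mnTw^2\sqrt{\Lambda/\bar w}\big)$$
numbers in expectation. When $n\ge mw$, the full saving remains after the probes are paid for. This concerns oracle output, and we make no claim about arithmetic cost.

### 3.5 Lower bounds

We begin with the regret constant.

**Proposition 2.** *Fix positive $L,M,\beta_\theta,\mu$. For every learner there is an instance satisfying Assumption 1 with $\mathbb E\,\mathsf{Regret}_T\ge(1-o(1))L^2(T-w)/w^2$. The term $o(1)$ tends to zero as $w\to\infty$, uniformly in $T\ge w$.*

A *batch* is a set of calls that are all chosen before any of them is answered. Some limit on the number of probes is needed in the next theorem, since $n$ probes recover a Jacobian. Any limit independent of $n$ suffices.

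**Theorem 2.** *Fix positive $L_f,L_\theta,\beta_\theta,M,\Delta$ and $\mu\ge L_f\beta_\theta$. Put*
$$\Gamma=\min\{ML_f\beta_\theta,\;L_f^2L_\theta^2\}/\Delta^2.$$
*Let $w$ exceed a threshold depending only on $\Gamma$, and let $T\ge2w$. Consider a randomized learner that makes at most $B$ calls per round, where $B$ is arbitrary but independent of $n$. Suppose it has $\mathbb E\,\mathsf{Regret}_T\le\Delta^2T/w^2$ on every instance satisfying Assumption 1 with outer dimension $m$. Then its worst-case expected costs satisfy the following bounds.*

*(i) For $m\ge1$, it makes $\gtrsim\Gamma\,mTw^{3/2}$ gradient calls.*

*(ii) For $m\ge2$, it makes $\gtrsim\Gamma\,Tw^2$ calls in total, even if every call returns both $\theta_s(x)$ and the full Jacobian.*

*(iii) For $m\ge2$, it uses $\gtrsim\Gamma\,Tw$ batches.*

*The hard instances have $g_t=0$ and convex $\mathcal X$, and $f_t$ is known in advance.*

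Algorithm 1 is covered by the theorem, because it accepts at most $8M/(r\varepsilon)$ steps per round. Like the algorithm of Ji et al., it uses $O(1)$ batches per subproblem. Part (iii) shows that order $Tw$ subproblems is optimal among all methods with this property.

## 4. Concluding remarks

For fixed problem constants and unrestricted dimension, optimal-order local-regret with CDCS losses costs $\tilde\Theta(mTw^{3/2})$ gradients. For fixed $m\ge2$, it costs $\Theta(Tw^2)$ calls in total. Algorithm 1 attains these two bounds with different values of $q$. We do not know whether one algorithm can attain both, or whether the factor $\sqrt\Lambda$ can be removed.

## Appendix: Omitted Proofs

### A.1 Proof of Proposition 2

Let $a=M/L$, $\gamma=w^{-1/4}$ and $c(x)=|x|-a$, so that $\mathcal X=[-a,a]$. Take $f_t(y)=L_fy$, $g_t(y)=-L_gy$, and
$$\theta_t(x)=L_\theta\big[(1-\gamma)\xi_tx+\gamma x^2/(2a)\big],$$
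where the $\xi_t$ are independent uniform signs. For large $w$, Assumption 1 holds and $\gamma L/a\le\mu$.

Fix $t\ge w$. By Chebyshev's inequality, $|\sum_{s=t-w+1}^{t-1}\xi_s|\le\gamma w-1$ with probability $1-o(1)$. On this event, for either value of $\xi_t$, the window average is a quadratic with curvature $\gamma L/a$ whose minimizer lies in $\mathcal X$.

A gradient step with step size $1/\mu$ then stays in $\mathcal X$. So $-G_t^\mu(x_t)$ is the derivative of this quadratic at $x_t$. Its variance given the past is $(1-\gamma)^2L^2/w^2$. Summing over $t$ and fixing a suitable realization of the signs proves the claim. ∎

### A.2 Proof of Theorem 2

Throughout, $C$ denotes an absolute constant that may change from line to line.

**Construction.** Fix a smooth nondecreasing $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $V(y)=\int_{-\infty}^y\chi(8s-1)\,ds$. Let $K\ge w$, and let $D$ be a large integer.

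The variable is $x=(x^1,\dots,x^K,z)$, with $x^k\in\mathbb R^D$ and $z=(z_p)_{p\in[P]}$. The set $\mathcal X_0$ confines each of these $K+1$ blocks to its unit ball. We describe it with $\zeta$ the identity, $\psi=0$, and $\phi$ the largest block norm minus one. Then $x+\mathcal D(x)=\mathcal X_0$.

Draw independent uniform unit vectors $v_k\in\mathbb R^D$, and $u_{k,p}$ in the space of $z_p$. Put
$$y_0=1,\qquad y_k=\langle v_k,x^k\rangle,\qquad\bar u_k=P^{-1/2}(u_{k,p})_{p\in[P]},\qquad\alpha_k=\langle\bar u_k,z\rangle.$$
With an absolute constant $C_0$ chosen below, define
$$\omega_k=\chi(4y_{k-1}-2)\Big[1-\chi\Big(\sum_{j\ge k}\chi(4y_j-1)^2\Big)\Big],$$
$$H=-C_0\sum_{k=1}^KV(y_k)-\sum_{k=1}^K\omega_k\,\chi(4\alpha_k-2)(1+y_k).$$
The weight $\omega_k$ marks the current link of the chain. That link exposes $v_k$ only after $z$ has aligned with $\bar u_k$.

We use two families of mappings $\vartheta_1,\dots,\vartheta_w$. Each has a convex 1-Lipschitz outer function $f$ and a slope parameter $\kappa$.

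*Family I.* Let $P=mw$, $p=(i,j)\in[w]\times[m]$, $z_p\in\mathbb R^D$ and $\kappa=w^{-1/2}$. Set
$$\vartheta_{i,j}=P^{-1/2}H-\sum_k\omega_k\langle u_{k,p},z_p\rangle,\qquad f(a)=m^{-1/2}\sum_ja_j.$$
The average loss is $\kappa\big(H-\sum_k\omega_k\alpha_k\big)$.

*Family II.* Let $P=w$, $z_i\in\mathbb R$ and $\kappa=1/2$, so the $u_{k,i}$ are signs. Set
$$\vartheta_i=\Big(\sqrt w\,z_i-\sum_k\omega_ku_{k,i},\;H\Big),\qquad f(a_1,a_2)=\tfrac12(|a_1|+a_2).$$
The average loss is $\kappa\big(H+\frac1w\sum_i|\sqrt wz_i-\sum_k\omega_ku_{k,i}|\big)$. For $m>2$, append zero coordinates.

**Lemma 3.** *There are absolute constants $C_0$ and $C_1\ge1$ such that both families have the following properties on $\mathcal X_0$.*

1. *$J\vartheta_i$ is $C_1$-Lipschitz, $\|J\vartheta_i\|\le C_1\kappa\sqrt K$, and $|f\circ\vartheta_i|\le C_1\kappa K$.*
2. *If $y_K\le1/4$, the residual of the average loss with any proximal parameter $\nu\ge1$ has norm at least $\kappa/C_1$.*

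*Proof.* The sum $S_k=\sum_{j\ge k}\chi(4y_j-1)^2$ has a bounded block-diagonal Hessian and satisfies $\|\nabla S_k\|^2\le CS_k$. Since $\chi(S_k)$ is constant where $S_k\ge1$, the first two derivatives of $\omega_k$ are bounded by $C$.

If $\omega_k>0$, then $y_{k-1}>1/2$ and $y_j<1/2$ for all $j\ge k$. The open sets $\{\omega_k>0\}$ are therefore disjoint. Consequently, if smooth functions $a_k$ and their first two derivatives are bounded by $C$, so are $\sum_k\omega_ka_k$ and its first two derivatives. Indeed, on a dense set this sum locally has at most one nonzero term, and the bounds extend by continuity.

This gives $|H|\le CK$, $\|\nabla H\|\le C\sqrt K$ and $\|\nabla^2H\|\le C$. In Family I, the map $z\mapsto(\langle u_{k,(i,j)},z_{(i,j)}\rangle)_{j\in[m]}$ has operator norm one, and $H$ is multiplied by a vector of norm $\kappa$. In Family II, the linear term has norm $\sqrt w$. Since $K\ge w$, the first claim follows.

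For the second claim, let $d^*$ solve the subproblem at $x$. Apart from the linearization of $-\kappa C_0\sum_kV(y_k)$, the convex model is $C'\kappa$-Lipschitz, where $C'$ is absolute and independent of $C_0$. In Family II this uses $w^{-1/2}\|\cdot\|_1\le\|\cdot\|$ on $\mathbb R^w$. Set $C_0=8C'+1$.

We select one block, fix the other blocks of the step at their values in $d^*$, and write $\varphi$ for the model as a function of the selected block. This function is $C\kappa$-Lipschitz. We claim that some block has a feasible step $e$, with $\|e\|\le2$, such that
$$\varphi(se)\le\varphi(0)-s\kappa/4\qquad(0\le s\le1).\tag{7}$$

If some $y_j\in(1/4,3/4)$, select $x^j$ and $e=v_j-x^j$. Then $V'(y_j)=1$ and $\langle v_j,e\rangle\ge1/4$. The change in $\varphi$ is at most $s\kappa(-C_0/4+2C')=-s\kappa/4$.

Otherwise, let $k-1$ be the largest index with $y_{k-1}\ge3/4$. Then $k\le K$, $\omega_k=1$, and all other weights vanish. Every weight is at an extremum and so has zero gradient. The model therefore separates over the blocks, and two cases remain.

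- If $\alpha_k\ge3/4$, select $x^k$ and $e=v_k-x^k$. The change is $-s\kappa(C_0V'(y_k)+1)(1-y_k)\le-3s\kappa/4$.
- If $\alpha_k<3/4$, select $z$ and $e=\bar u_k-z$. The linearization of $H$ does not increase along $e$. In Family I the other term decreases by $s\kappa(1-\alpha_k)$. In Family II it decreases by $\frac{s\kappa}w\sum_i|\sqrt wz_i-u_{k,i}|\ge s\kappa(1-\alpha_k)$.

This proves (7). Now compare the selected block of $d^*$ with $se$, for $s=\kappa/(16\nu)$. Optimality gives
$$-C\kappa\|d^*\|\le-\frac{s\kappa}4+2\nu s^2=-\frac{\kappa^2}{128\nu}.$$
Hence $\nu\|d^*\|\ge\kappa/(128C)$. ∎

Next we bound the learner's progress. A *phase* consists of $2w$ rounds that present $\vartheta_1,\dots,\vartheta_w$ twice in order. For each part of the theorem we choose a family, a unit of cost and a number $Q$. Only calls to the losses of the current phase are counted.

| Part | Family | Unit of cost | $Q$ |
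|---|---|---|---|
| (i) | I | gradient call | $\lceil P/16\rceil$ |
| (ii) | II | any call | $\lceil P/16\rceil$ |
| (iii) | II | batch | $1$ |

**Lemma 4.** *Let $D$ be large enough. In case (ii), assume also that $(KQ+2w)e^{-w/32}\le1/8$. With probability at least $3/4$, every prediction made in the phase before $KQ$ units have been spent satisfies $y_K<1/8$.*

*Proof.* Condition on the learner's random seed and on all earlier losses. The learner submits at most $B'=2w(B+1)$ points during the phase, counting predictions.

Let $\vartheta^{[k]}$ be obtained from $\vartheta$ by replacing $y_j$ with $0$ for all $j\ge k$, and replacing $\alpha_k$ with $0$ inside $H$. It involves neither $v_j$ for $j\ge k$ nor $u_{j,p}$ for $j>k$. It agrees with $\vartheta$ near every point satisfying
$$y_j<1/8\quad\text{for all }j\ge k,\qquad\alpha_k<1/2.\tag{8}$$

Consider first cases (i) and (ii). Simulate the interaction with a counter $k$ that starts at $1$ and increases after every $Q$ units, answering calls from $\vartheta^{[k]}$. Stop when the counter exceeds $K$, or if the learner violates its call budget or the domain. If all submitted points satisfy (8), then by induction the simulated and true interactions coincide up to that time. It thus suffices to bound the probability that (8) fails in the simulation.

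The transcript does not involve $v_j$ until the counter exceeds $j$. By Chebyshev's inequality and a union bound, the first condition in (8) fails with probability at most $64B'K/D$.

For the second condition, call $p$ *opened* at level $k$ once a counted call for index $p$ has been answered at that level. Fewer than $P/16$ indices are opened when any point is submitted. By Cauchy–Schwarz, they contribute less than $1/4$ to $\alpha_k$.

*Case (ii).* Given the transcript, the unopened signs at level $k$ are independent and uniform. By Hoeffding's inequality, they contribute at least $1/4$ with probability at most $e^{-w/32}$. At most $KQ+2w$ points are submitted, so the second condition fails with probability at most $1/8$.

*Case (i).* Fix $(k,p)$ and condition on all hidden vectors except $u=u_{k,p}$. Until $p$ is opened at level $k$ or the counter passes $k$, the answers depend on $u$ only through its inner products with the $p$-components of submitted points and directions. There are at most $2B'$ such vectors.

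Orthonormalize these vectors in order, padding if necessary, to obtain $e_1,\dots,e_{2B'}$. Each $e_l$ is determined by the earlier inner products. Given those, the rest of $u$ is uniform on a sphere orthogonal to $e_1,\dots,e_{l-1}$. So the numbers $\langle u,e_l\rangle$ have the same joint law as in a fixed basis, and
$$\mathbb E\sum_l\langle u,e_l\rangle^2=2B'/D.$$
Apply Markov's inequality and a union bound over $(k,p)$. Except with probability $128B'KP/D$, every submitted point satisfies $|\langle u_{k,p},z_p\rangle|\le\|z_p\|/8$ for all unopened $p$ at the current level. These indices then contribute at most $1/8$ to $\alpha_k$.

*Case (iii).* Answer the $k$th batch from $\vartheta^{[k+1]}$, where $\vartheta^{[K+1]}=\vartheta$. The first condition in (8) alone makes $\omega_{k+1}$ vanish locally, so it ensures that these answers are correct. Points submitted before the $k$th batch is answered are independent of $v_j$ for $j\ge k$. The failure probability is again at most $64B'K/D$.

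In each case, a large $D$ makes the total failure probability at most $1/4$. ∎

**Scaling.** Put $\rho_0=L_f\beta_\theta$ and
$$\lambda=\frac{4C_1^2\Delta}{\kappa\rho_0w},\qquad K=\Big\lfloor\frac{\Gamma\kappa w^2}{16C_1^4}\Big\rfloor.$$
For $w$ above a threshold depending only on $\Gamma$, we have $K\ge w$, and the numerical condition of Lemma 4 holds. Use the feasible set $\lambda\mathcal X_0$, the outer function $L_ff$, and the mappings
$$\theta_i(x)=\frac{\beta_\theta\lambda^2}{C_1}\,\vartheta_i(x/\lambda).$$
These choices give $\rho_0^2\lambda^2\kappa K\le\Delta^2\Gamma$. By Lemma 3, $J\theta_i$ is $\beta_\theta$-Lipschitz,
$$\|J\theta_i\|\le\beta_\theta\lambda\kappa\sqrt K\le L_\theta,\qquad\text{and}\qquad|L_ff\circ\theta_i|\le\rho_0\lambda^2\kappa K\le M.$$
So Assumption 1 holds.

Since $f$ is positively homogeneous, the subproblem with parameter $\mu$ rescales to that of Lemma 3 with $\nu=C_1\mu/\rho_0\ge1$. Whenever $y_K\le1/4$ at $x/\lambda$, the residual at $x$ is therefore at least
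$$\frac{\mu\lambda\kappa}{C_1\nu}=\frac{4\Delta}w.$$

**Conclusion.** Present $\lfloor T/(2w)\rfloor\ge T/(4w)$ independent phases, followed by zero losses. In each of the last $w$ rounds of a phase, the window contains every mapping of that phase exactly once. By Lemma 4, with probability at least $3/4$, the phase either costs at least $KQ$ units or incurs regret at least $16\Delta^2/w$. Summing over phases gives
$$\frac{\mathbb E[\text{cost}]}{KQ}+\frac{w\,\mathbb E\,\mathsf{Regret}_T}{16\Delta^2}\ge\frac{3T}{16w}.$$
The second term is at most $T/(16w)$. Hence
$$\mathbb E[\text{cost}]\ge\frac{KQT}{8w}\gtrsim\Gamma\kappa\,Q\,Tw,$$
and some fixed loss sequence has at least this expected cost. Finally, $\kappa Q\gtrsim m\sqrt w$ in case (i), $\kappa Q\gtrsim w$ in case (ii), and $\kappa Q=1/2$ in case (iii). ∎

## References

- Arjevani Y, Carmon Y, Duchi JC, Foster DJ, Srebro N, Woodworth B (2023). Lower bounds for non-convex stochastic optimization. *Math. Program.* 199.
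- Bach F (2013). Sharp analysis of low-rank kernel matrix approximations. *COLT*.
- Bellavia S, Malaspina G, Morini B (2023). Inexact Gauss-Newton methods with matrix approximation by sampling for nonlinear least-squares and systems. arXiv:2310.05501.
- Carmon Y, Duchi JC, Hinder O, Sidford A (2020). Lower bounds for finding stationary points I. *Math. Program.* 184.
- Cartis C, Fowkes J, Shao Z (2022). Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares. arXiv:2211.09873.
- Drusvyatskiy D, Paquette C (2019). Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178.
- Fang C, Li CJ, Lin Z, Zhang T (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Guan Z, Zhou Y, Liang Y (2023). Online nonconvex optimization with limited instantaneous oracle feedback. *COLT*.
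- Hallak N (2026). A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.
- Hallak N, Mertikopoulos P, Cevher V (2021). Regret minimization in stochastic non-convex learning via a proximal-gradient approach. *ICML*. arXiv:2010.06250.
- Hazan E, Singh K, Zhang C (2017). Efficient regret minimization in non-convex games. *ICML*. arXiv:1708.00075.
- Ji J, Pang JS, Xu R (2026). Online optimization of difference-of-convex compositions with smooth mappings. arXiv:2607.19553.
- Nguyen LM, Liu J, Scheinberg K, Takáč M (2017). SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*.
- Peng Y, Tang Z, Jia W (2026). Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045.
- Tran-Dinh Q, Pham NH, Nguyen LM (2020). Stochastic Gauss-Newton algorithms for nonconvex compositional optimization. arXiv:2002.07290.
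- Tropp JA (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Zhang J, Xiao L (2022). Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. *Math. Program.* 195. arXiv:2004.04357.
- Zhou D, Xu P, Gu Q (2018). Stochastic nested variance reduction for nonconvex optimization. *NeurIPS*.
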